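\documentclass[reqno,11pt]{amsart}

\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\zf{\mathfrak{F}}
\def\d{\mathrm{d}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Stability of zero-flipping]{Short proofs of the stability estimates for zero-flipping in the Paley-Wiener class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\zf_a$ be the operator that flips a true or presumed zero $a$ of a function $f\in PW_L$ across the real line. Jaming, Kellay and Perez estimated the $L^2$-distance, up to a constant phase, from $\zf_af$ to $f$ and from $\zf_af$ to $\zf_bf$. We prove each of their two theorems in a few lines, with smaller constants. The first follows from an $L^1$ bound on the autocorrelation of $\widehat f$. The second follows from a pointwise comparison of two Blaschke factors, and holds for all $f\in L^2(\R)$ and all $a,b$ in the upper half-plane.
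\end{abstract}

\maketitle

\section{Introduction}

In phase retrieval, one tries to reconstruct a function from its modulus and some a priori information. Questions of this kind arise in optics and crystallography, and in infinite dimensions their solution is typically unstable \cite{CCD}. A survey can be found in \cite{GKR}.

In the Paley-Wiener class $PW_L$, even uniqueness fails. Akutowicz \cite{Ak1,Ak2}, Walther \cite{Wa} and Hofstetter \cite{Ho} traced the nontrivial ambiguities to \emph{zero-flipping}: in the Hadamard factorization of $f$, a zero $a$ may be replaced by $\bar a$ without changing $|f|$ on $\R$. This amounts to applying the operator
\begin{equation}\label{eq:def}
(\zf_af)(x)=\frac{1-x/\bar a}{1-x/a}\cdot\frac{e^{x/\bar a}}{e^{x/a}}\,f(x),\qquad x\in\R,
\end{equation}
which makes sense whether or not $f(a)=0$.

Jaming, Kellay and Perez \cite{JKP} proved two theorems on the stability of this operation. To state them, let $f\in PW_L$ and $\im a,\im b>0$, let $\omega_2$ be the $L^2$-modulus of continuity, and put
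$$
\dist(g,h)=\inf_{|c|=1}\|g-ch\|_2,\qquad \beta_a=\frac{2\im a}{|a|^2}.
$$
The first one \cite[Theorem 3.3]{JKP} compares $\zf_af$ with $f$:
\begin{align}
\big|\dist(\zf_af,f)^2-2\|f\|_2^2\big|&\leq 30L\im a\,\|f\|_2^2&&\text{if }\beta_a>2L,\label{eq:J1}\\
\dist(\zf_af,f)^2&\leq 2\,\omega_2(\widehat f;\beta_a)\|f\|_2+8\sqrt{L\im a}\,\|f\|_2^2&&\text{if }\beta_a\leq 2L.\label{eq:J2}
\end{align}
The second one \cite[Theorem 3.8]{JKP} measures the cost of misplacing a zero: if $|a-b|\leq|b|/2$, then
\begin{equation}\label{eq:J3}
\dist(\zf_af,\zf_bf)^2\leq C_1(b)\,\omega_2(\widehat f;\beta_b-\beta_a)\|f\|_2+C_2(a,b)\|f\|_2^2,
\end{equation}
with explicit constants such that $C_2(a,b)\to0$ as $a\to b$.

The proofs in \cite{JKP}, which are the only ones we know of, work with the Fourier transform of $\zf_af$. For \eqref{eq:J1} and \eqref{eq:J2}, a convolution integral is estimated separately in three ranges. For \eqref{eq:J3}, the inner product of two such transforms is expanded into four terms, which are controlled by two technical lemmas.

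We give shorter proofs that need neither the case analysis nor those lemmas. A single $L^1$ bound yields both \eqref{eq:J1} and \eqref{eq:J2}, and replaces $30$ by the optimal constant $8$. For \eqref{eq:J3}, we do not compute $\widehat{\zf_af}$ at all. We compare the two multipliers pointwise and apply the triangle inequality once.

Several ingredients are not new, although we prove them below. The factorization \eqref{eq:fact} and the representation \eqref{eq:int} appear in the proof of \cite[Lemma 3.2]{JKP}, and \eqref{eq:dist} and \eqref{eq:ip} are forms of formulas (10) and (11) there. The use of Blaschke factors in phase retrieval goes back to \cite{Ak1}; see also \cite{MW}. That such a factor depends continuously on its zero in the uniform norm is a classical fact, of which \eqref{eq:lip} is an elementary quantitative form; see \cite{Ga} for background.

Section 2 fixes the notation, and Section 3 contains the estimates and their proofs.

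\section{Preliminaries}

We use the unitary Fourier transform on $L^2(\R)$, given for integrable $f$ by
$$
\widehat f(\xi)=\frac1{\sqrt{2\pi}}\int_\R f(x)e^{-ix\xi}\,\d x.
$$
For $L>0$, the class $PW_L$ consists of those $f\in L^2(\R)$ for which $\widehat f$ vanishes outside $[-L,L]$. For $F\in L^2(\R)$ and $t\in\R$, we set
$$
\omega_2(F;t)=\sup_{|\eta|\leq|t|}\|F(\cdot-\eta)-F\|_2,
$$
which tends to $0$ with $t$. The modulation $M_tf(x)=e^{itx}f(x)$ has Fourier transform $\widehat f(\cdot-t)$, so that
\begin{equation}\label{eq:mod}
\|M_sf-M_tf\|_2\leq\omega_2(\widehat f;t-s),\qquad s,t\in\R.
\end{equation}
Finally, if $\|g\|_2=\|h\|_2=\|f\|_2$, then expanding $\|g-ch\|_2^2$ and optimizing in $c$ gives
\begin{equation}\label{eq:dist}
\dist(g,h)^2=2\|f\|_2^2-2|\langle g,h\rangle|,\qquad\text{hence}\qquad\dist(g,h)\leq\sqrt2\,\|f\|_2.
\end{equation}

\section{Results}

\subsection{The operator $\zf_a$}

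Since $1/\bar a-1/a=i\beta_a$, the definition \eqref{eq:def} reads
\begin{equation}\label{eq:fact}
\zf_af=\frac a{\bar a}\,B_a\,M_{\beta_a}f,\qquad\text{where}\quad B_a(x)=\frac{x-\bar a}{x-a}.
\end{equation}
On $\R$ we have $|B_a|=1$, so $\zf_a$ is an isometry of $L^2(\R)$. Each of our two theorems uses one further property of $B_a$.

\begin{lemma}
Let $\im a,\im b>0$ and $x\in\R$. Then
\begin{equation}\label{eq:int}
B_a(x)=1-2\im a\int_0^{+\infty}e^{ias}e^{-isx}\,\d s
\end{equation}
and
\begin{equation}\label{eq:lip}
|B_a(x)-B_b(x)|\leq\frac{2|a-b|}{\im b}.
\end{equation}
\end{lemma}

\begin{proof}
The integral equals $-i/(x-a)$ and $2i\im a=a-\bar a$, which gives \eqref{eq:int}. Next, subtract $(x-b)B_b(x)=x-\bar b$ from $(x-b)B_a(x)=x-\bar a+(a-b)B_a(x)$ to get
$$
(x-b)\big(B_a(x)-B_b(x)\big)=(a-b)B_a(x)-(\bar a-\bar b).
$$
The right-hand side has modulus at most $2|a-b|$, while $|x-b|\geq\im b$.
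\end{proof}

\subsection{Stability between $\zf_af$ and $f$}

The two regimes \eqref{eq:J1} and \eqref{eq:J2} have a common explanation: when $L\im a$ is small, the flip moves $f$ about as far as the modulation $M_{\beta_a}$ does.

\begin{theorem}\label{thm:1}
Let $f\in PW_L$ and $\im a>0$. Then
\begin{equation}\label{eq:main1}
\big|\dist(\zf_af,f)^2-\dist(M_{\beta_a}f,f)^2\big|\leq 8L\im a\,\|f\|_2^2.
\end{equation}
Consequently, \eqref{eq:J1} and \eqref{eq:J2} hold in the stronger forms
\begin{align}
\big|\dist(\zf_af,f)^2-2\|f\|_2^2\big|&\leq 8L\im a\,\|f\|_2^2&&\text{if }\beta_a\geq2L,\label{eq:1a}\\
\dist(\zf_af,f)^2&\leq\sqrt2\,\omega_2(\widehat f;\beta_a)\|f\|_2+4\sqrt{L\im a}\,\|f\|_2^2&&\text{for any }\beta_a.\label{eq:1b}
\end{align}
\end{theorem}

\begin{proof}
Consider the autocorrelation of $\widehat f$,
$$
A(t)=\langle M_tf,f\rangle=\int_\R e^{itx}|f(x)|^2\,\d x=\int_\R\widehat f(\xi-t)\overline{\widehat f(\xi)}\,\d\xi.
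$$
The last expression and the Cauchy-Schwarz inequality show that $\|A\|_1\leq\|\widehat f\|_1^2\leq2L\|f\|_2^2$. Now integrate \eqref{eq:int} against $e^{i\beta_ax}|f(x)|^2$. As $e^{-s\im a}|f(x)|^2$ is integrable over $s>0$, $x\in\R$, Fubini's theorem gives
\begin{equation}\label{eq:ip}
\frac{\bar a}a\langle\zf_af,f\rangle=\langle M_{\beta_a}f,f\rangle-2\im a\int_0^{+\infty}e^{ias}A(\beta_a-s)\,\d s.
\end{equation}
Since $|e^{ias}|\leq1$, the last term has modulus at most $2\im a\,\|A\|_1\leq4L\im a\,\|f\|_2^2$. By \eqref{eq:dist}, this proves \eqref{eq:main1}.

If $\beta_a\geq2L$, the supports of $\widehat f$ and $\widehat f(\cdot-\beta_a)$ share at most one point. Then $M_{\beta_a}f\perp f$, and \eqref{eq:main1} becomes \eqref{eq:1a}.

For any $\beta_a$, the left-hand side of \eqref{eq:main1} is also at most $2\|f\|_2^2$, by \eqref{eq:dist}. It is therefore at most $4\sqrt{L\im a}\,\|f\|_2^2$, the geometric mean of the two bounds. As $\dist(M_{\beta_a}f,f)^2\leq\sqrt2\,\omega_2(\widehat f;\beta_a)\|f\|_2$ by \eqref{eq:mod} and \eqref{eq:dist}, we obtain \eqref{eq:1b}.
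\end{proof}

The next two remarks are complements and are not used elsewhere.

\begin{remark}
The constant $8$ in \eqref{eq:main1} and \eqref{eq:1a} is optimal. Take $\widehat f=\mathbf 1_{[-L,L]}$, so that $A(t)=\max(2L-|t|,0)$, and let $a\to0$ along the circle $\beta_a=3L$. The integral in \eqref{eq:ip} tends to $\int_\R A=2L\|f\|_2^2$. Hence $2\|f\|_2^2-\dist(\zf_af,f)^2\sim8L\im a\,\|f\|_2^2$.
\end{remark}

\begin{remark}
Within the proof of \cite[Theorem 3.3]{JKP}, formulas (13) and (17) record finer bounds on the last term of \eqref{eq:ip}. They can be recovered by keeping the factor $e^{ias}$. Write that term as a double integral against $\widehat f(\eta)\overline{\widehat f(\xi)}$, with $\eta=\xi-\beta_a+s$. By Cauchy-Schwarz, its modulus is at most $K\|f\|_2^2$, where
$$
K^2=4(\im a)^2\int_{-L}^L\int_{\max(-L,\,\xi-\beta_a)}^Le^{-2(\beta_a-\xi+\eta)\im a}\,\d\eta\,\d\xi.
$$
Put $u=4L\im a$ and $v=2\beta_a\im a$. If $\beta_a>2L$, then $\sinh t\leq te^t$ gives
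$$
K=2e^{-v/2}\sinh(u/2)\leq\sqrt{2u\sinh(u/2)}\,e^{u/4-v/2}.
$$
If $\beta_a\leq2L$, then with $w=\int_v^u(1-e^{-t})\,\d t$,
$$
K=\sqrt{(1-e^{-u})(1-e^{-v})+w}\leq\sqrt{u(1-e^{-v})}+\sqrt w.
$$
The right-hand sides are the two constants of \cite{JKP}.
\end{remark}

\subsection{Stability between $\zf_af$ and $\zf_bf$}

We turn to the comparison of two flips. Here $f$ need not be bandlimited, and $a$ need not be close to $b$.

\begin{theorem}\label{thm:2}
Let $f\in L^2(\R)$ and $\im a,\im b>0$. Then
\begin{equation}\label{eq:main2}
\dist(\zf_af,\zf_bf)\leq\omega_2(\widehat f;\beta_b-\beta_a)+\frac{2|a-b|}{\im b}\,\|f\|_2.
\end{equation}
Consequently, \eqref{eq:J3} holds with $C_1(b)=\sqrt2$ and $C_2(a,b)=2\sqrt2\,|a-b|/\im b$.
\end{theorem}

\begin{remark}
These constants improve on those of \cite{JKP}. Indeed, after discarding nonnegative terms in formulas (19), (21) and (22) of that paper, one sees that its first constant is at least $2+2\sqrt{2\pi}$, and that its second is at least
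$$
2\sqrt{2\pi}\,\frac{|\im(a-b)|+|\re(a-b)|}{\im b}\geq2\sqrt{2\pi}\,\frac{|a-b|}{\im b}.
$$
We also note that the proof of \cite[Lemma 3.5]{JKP} infers $\frac12\im b\leq\im a\leq\frac32\im b$ from $|a-b|\leq|b|/2$, which fails for $a=10+3i$ and $b=10+i$. Theorem \ref{thm:2} shows that \cite[Theorem 3.8]{JKP} is nevertheless true as stated.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:2}]
The unimodular constants $a/\bar a$ and $b/\bar b$ in \eqref{eq:fact} do not affect the distance. Hence
\begin{align*}
\dist(\zf_af,\zf_bf)&\leq\|B_aM_{\beta_a}f-B_bM_{\beta_b}f\|_2\\
&\leq\|B_a(M_{\beta_a}f-M_{\beta_b}f)\|_2+\|(B_a-B_b)M_{\beta_b}f\|_2\\
&\leq\omega_2(\widehat f;\beta_b-\beta_a)+\frac{2|a-b|}{\im b}\,\|f\|_2,
\end{align*}
where the last step uses $|B_a|=1$, \eqref{eq:mod} and \eqref{eq:lip}. Multiplying this by the inequality $\dist(\zf_af,\zf_bf)\leq\sqrt2\,\|f\|_2$ from \eqref{eq:dist} gives \eqref{eq:J3} with the stated constants.
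\end{proof}

We end with the continuity of the flip in the location of the zero. When $f\in PW_L$ and $b$ is a simple zero of $f$, the first assertion is \cite[Corollary 3.10]{JKP}.

\begin{corollary}
Let $f\in L^2(\R)$ and $\im b>0$. Then $\dist(\zf_af,\zf_bf)\to0$ as $a\to b$. If moreover $xf\in L^2(\R)$, then for $\im a>0$,
$$
\dist(\zf_af,\zf_bf)\leq2\left(\frac{\|xf\|_2}{|a||b|}+\frac{\|f\|_2}{\im b}\right)|a-b|.
$$
\end{corollary}

\begin{proof}
Since $\beta_a=-2\im(1/a)$, we have $|\beta_b-\beta_a|\leq2|a-b|/(|a||b|)$. Both assertions now follow from \eqref{eq:main2}, the second because $|e^{i\eta x}-1|\leq|\eta x|$ implies $\omega_2(\widehat f;t)\leq|t|\,\|xf\|_2$.
\end{proof}

\end{document}
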